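# How Far Extrapolation Can Accelerate Nonnegative Sparse Optimization: Nearly Tight Query Bounds for Strongly Convex Objectives

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the cost of finding an $\epsilon$-critical point of an $L$-smooth, strongly convex function over the nonnegative vectors with at most $s$ nonzero entries. Accelerated proximal methods such as ABPL$^+$ evaluate gradients at infeasible extrapolated points, but these points never have more than $s$ *positive* entries. We show that this count governs the complexity. Let $\kappa$ be the condition number, $\Delta$ the initial gap and $R=L\Delta/\epsilon^2$. If $\kappa\ge4001$ and the dimension is at least $2s$, every randomized method whose queries have at most $s+m$ positive entries needs $\Omega(\min\{R,\ s/(m+\log R)\})$ queries. Hence, for $s\ge R\log R$, no choice of momentum, step size or block order lets ABPL$^+$ beat the $O(R)$ bound of unaccelerated projected gradient descent. Conversely, for one block and fixed $\kappa$, we give a support bisection method that uses $O(\min\{R,\lceil s/(m+1)\rceil\log^2R\})$ such queries when combined with projected gradient descent. The two bounds agree up to a factor $O(\log^3R)$. In the hard regime, allowing $2s$ positive entries lowers the complexity from $\Theta(R)$ to $O(\log^2R)$. The hard functions are piecewise quadratic. For quadratic objectives we reach the polylogarithmic bound with feasible queries alone.

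## 1 Introduction

Sparse nonnegative models lead to problems of the form

$$\min_{x\in\mathbb R^n}\ J(x)=H(x)+F(x),\tag{1}$$

where $H$ is smooth and $F$ is the indicator function of

$$S=\{x\in\mathbb R^n:\ x\ge0,\ \|x\|_0\le s\}.$$

Each block of the sparse matrix and tensor factorizations studied by Yang and Min [1] carries this constraint. The basic method is PALM [2], which for one block is projected gradient descent. It finds a point with $\operatorname{dist}(0,\partial J(x))\le\epsilon$ in $O(\epsilon^{-2})$ steps.

Accelerated variants add an extrapolation step

$$y^k=x^k+\beta_k(x^k-x^{k-1}),\qquad\beta_k\ge0.\tag{2}$$

One family, which includes iPALM [3], BPL [4] and IBPG [5], ties $\beta_k$ to the step size. A second family, represented by APGnc$^+$ [6], leaves $\beta_k$ free but discards $y^k$ when it increases $J$. Yang and Min point out that under an $\ell_0$ constraint $y^k$ can be discarded simply because it is infeasible. Their method ABPL$^+$ therefore takes a proximal gradient step from $y^k$ before it decides, and [7] extends this design to two extrapolation points. The rates in [1] rest on the Kurdyka–Łojasiewicz (KŁ) property and hold from an unspecified iteration onward. We ask how much these infeasible evaluations can improve the global rate.

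We take $H$ strongly convex, so that either constraint alone is easy. With only $x\ge0$ the problem is convex. With only $\|x\|_0\le s$, minimizing over any fixed set of $s$ coordinates gives a critical point. With both constraints, entries can be driven to zero, and criticality then requires the vacated places to be filled.

Known lower bounds do not address this difficulty. The $\Omega(\epsilon^{-2})$ bounds of [8, 9] use nonconvex objectives. Garber [10] bounds the number of sparse proximal steps needed for convex problems. The barriers in [11, 12] concern the extra sparsity needed to match a global optimum. On the algorithmic side, the method of [13] accelerates within an identified support, and the basic feasible search of Beck and Hallak [14] terminates finitely. We know of no earlier lower bound of order $\epsilon^{-2}$, and no dimension-free polylogarithmic upper bound, for critical points of (1) with strongly convex $H$.

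Our starting point is that (2) leaves $S$ in only one way. Since $x^{k-1}\ge0$, every positive entry of $y^k$ lies in the support of $x^k$. We call a method one of *excess $m$* if its queries have at most $s+m$ positive entries. All the extrapolation methods [1, 3–7] have excess zero.

The lower bound uses functions that contain $K$ hidden sets of coordinates.

**Property 1.1.** For a suitable choice of the size of these sets:

(i) the functions are smooth and strongly convex, with absolute constants;

(ii) with high probability, each query of excess $m$ reveals at most four further sets;

(iii) no point is nearly critical unless the last set affects its gradient.

### 1.1 Contributions

(1) For $\kappa\ge4001$ and $n\ge2s$, we prove that randomized methods of excess $m$ need $\Omega(\min\{R,s/(m+\log R)\})$ queries (Theorem 4.4). The bound holds although $J$ has KŁ exponent $1/2$.

(2) For every $\kappa$ and $m$, we give a deterministic one-block method of excess $m$ (Theorem 4.5). For fixed $\kappa\ge4001$ and $n\ge2s$, the two theorems determine the complexity up to logarithmic factors. They also show an exponential gap between excess $0$ and excess $s$ (Corollary 4.6).

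(3) In Section 5 we apply the lower bound to ABPL$^+$ with any number of blocks, and the upper bound to sparse nonnegative least squares with full column rank.

Smoothing a maximum of affine functions, and revealing a random instance one piece at a time, are established lower-bound techniques [8, 15]. The first phase of our method is a fully corrective greedy scheme [14, 16] on enlarged supports, as in [17]. The new ingredients are a hard function that is unlocked by the number of zeros in the query, and a bisection between an underfull and an overfull support.

## 2 Symbol definitions and preliminaries

Table 1 lists the notation. Norms are Euclidean, and logarithms are natural unless a base is shown.

**Table 1: Notation**

| Notation | Definition |
|---|---|
| $[n]$ | $\{1,\dots,n\}$ |
| $p_A$ | the vector $p$ with its entries outside $A$ set to zero |
| $\mathbf 1_A$ | the indicator vector of $A$ |
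| $P_C(x)$, $N_C(x)$ | the projections onto $C$, and the limiting normal cone of $C$ |
| $r(x)$ | $\operatorname{dist}(0,\partial J(x))=\operatorname{dist}(-\nabla H(x),N_S(x))$ |
| $\operatorname{clip}$ | the entrywise projection onto $[-1,1]$ |

### 2.1 The oracle model

**Assumption 1.** We have $1\le s<n$. The function $H:\mathbb R^n\to\mathbb R$ has an $L$-Lipschitz gradient and is $\mu$-strongly convex, where $\mu=L/\kappa$. Moreover $H(0)-\min_{x\ge0}H(x)\le\Delta$ and $R=L\Delta/\epsilon^2\ge2$.

A point $x\in S$ is *$\epsilon$-critical* if $r(x)\le\epsilon$. A query at $x\in\mathbb R^n$ returns $H(x)$ and $\nabla H(x)$. A method knows $n,s,L,\kappa,\Delta,\epsilon$. It chooses each query, and an output in $S$, as a measurable function of a random seed and the earlier answers. Computation between queries is free.

**Definition 2.1.** A method has *excess $m$* if every query has at most $s+m$ positive entries. Negative entries are unrestricted. We write $Q_m$ for the least number of queries with which some method of excess $m$ returns an $\epsilon$-critical point with probability at least $2/3$, for every $H$ satisfying Assumption 1.

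### 2.2 Preliminaries for nonconvex analysis

The normal cones of $S$ are known [18]. We need only the following facts.

**Lemma 2.2.** Let $x\in S$ have support $I$. Every $w\in N_S(x)$ satisfies $w_I=0$, and either $w\le0$ or $\|w\|_0\le n-s$. If $|I|=s$, then $r(x)=\|(\nabla H(x))_I\|$.

*Proof.* A Fréchet normal $w$ at $z\in S$ vanishes on the support of $z$. If $\|z\|_0=s$, this gives $\|w\|_0\le n-s$. Otherwise any other coordinate can be increased within $S$, so $w\le0$. Both conditions are closed, and the support of $z$ contains $I$ when $z$ is near $x$. This proves the first claim. If $|I|=s$, then $S$ coincides near $x$ with a coordinate subspace. ∎

**Lemma 2.3.** Let $C$ be closed, $x\in C$ and $x^+\in P_C(x-\nabla H(x)/(2L))$. Then

$$\operatorname{dist}(-\nabla H(x^+),N_C(x^+))^2\le9L^2\|x^+-x\|^2\le18L\,(H(x)-H(x^+)).$$

In particular, $Q_m\le\lceil18R\rceil$ for every $m\ge0$.

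*Proof.* The first inequality holds because $2L(x-x^+)-\nabla H(x)\in N_C(x^+)$. Comparing $x^+$ with $x$ in the projection gives $\langle\nabla H(x),x^+-x\rangle\le-L\|x^+-x\|^2$. The descent lemma then gives the second inequality. For the last claim, take $\lceil18R\rceil$ steps from $0$ with $C=S$ and return the endpoint of the shortest one. ∎

**Remark 1.** If $x\in S$ is close to $\bar x\in S$, the support $I$ of $x$ contains that of $\bar x$. Strong convexity and Lemma 2.2 give

$$J(x)-J(\bar x)\le\frac{\|(\nabla H(x))_I\|^2}{2\mu}\le\frac{r(x)^2}{2\mu}.$$

So $J$ always has the KŁ property with exponent $1/2$. This is the case in which [1] states a linear rate.

For $V\subseteq[n]$, put

$$C_V=\{x\ge0:\operatorname{supp}x\subseteq V\},\qquad h(V)=\min_{C_V}H,\qquad\rho_V(x)=\operatorname{dist}(-\nabla H(x),N_{C_V}(x)).$$

If $x\in C_V$ has support $I$ and $p=-\nabla H(x)$, then

$$\rho_V(x)^2=\|p_I\|^2+\sum_{j\in V\setminus I}\max(p_j,0)^2.$$

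For $x,z\in C_V$, strong convexity gives

$$H(x)-h(V)\le\frac{\rho_V(x)^2}{2\mu},\qquad\mu\|x-z\|\le\rho_V(x)+\rho_V(z).\tag{3}$$

If $A\subseteq V$ and $p_j>0$ on $A$, the descent lemma at $x+p_A/L$ gives

$$h(V)\le H(x)-\frac{\|p_A\|^2}{2L}.\tag{4}$$

**Lemma 2.4.** For every $\delta>0$, there is a routine $\mathrm{Solve}(V)$ that returns $z\in C_V$ with $\rho_V(z)\le\delta$. It uses $O(\sqrt\kappa\log(2+L\Delta/\delta^2))$ gradient queries, all supported in $V$.

*Proof.* Run the accelerated projected gradient method for strongly convex functions on $C_V$, starting from $0$. Its queries are supported in $V$. By [19, Theorem 10.42], with $x^*$ the minimizer on $C_V$,

$$H(x^k)-h(V)\le(1-\kappa^{-1/2})^k\Big(H(0)-h(V)+\frac\mu2\|x^*\|^2\Big)\le2\Delta(1-\kappa^{-1/2})^k.$$

Finish with one step of Lemma 2.3 on $C_V$. ∎

## 3 Proposed hard instances and support bisection method

### 3.1 The hard instances

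Fix $\eta=1/400$ and $\nu=1/4000$. Let $n\ge2s$, let $K$ and $g$ be positive integers with $Kg\le\nu s$, and put $d=s+Kg$. The hidden data are disjoint sets $B_1,\dots,B_K\subseteq[d]$, each of size $g$. Define

$$u_i=\mathbf 1_{B_i}-\frac gd\mathbf 1_{[d]}\in\mathbb R^d,\qquad a_k=(K+2-k)g.$$

For $v\in\mathbb R^d$ and $0\le k,t\le K$, let

$$T_a(v)=\max_{Z\subseteq[d],\,|Z|\le a}\ \sum_{j\in Z}\Big(v_j-\frac12\Big),$$

$$\gamma_k(v)=T_{a_k}(v)+3\sum_{i=1}^k\big(\langle u_i,v\rangle+\eta g\big),\qquad\Gamma_t(v)=\max_{0\le k\le t}\gamma_k(v).$$

For $y\in\mathbb R^d$, set

$$\Phi_t(v)=\langle v,y\rangle-\tfrac12\|v\|^2-\Gamma_t(v),\qquad M_t(y)=\max_{v\in[-1,1]^d}\Phi_t(v),$$

and let $v^t(y)$ be the unique maximizer. Given $x\in\mathbb R^n$, we write $y_j=2-x_j$ for $j\le d$ and define

$$H_t(x)=\frac\nu2\|y\|^2+M_t(y)+\sum_{j>d}\Big(x_j+\frac12x_j^2\Big).\tag{5}$$

The hard function is $H_K$. Its truncation $H_t$ depends only on $B_1,\dots,B_t$.

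The idea is as follows. A zero of $x$ outside the hidden sets produces $v_j=1$. Passing from $\gamma_k$ to $\gamma_{k+1}$ gains a small reward but gives up $g$ places in $T$. This pays only if those places are not needed for zeros. A sparse query has many zeros, so it can activate a late set only by putting its zeros on the earlier sets. Once a set is active, the gradient drives its entries to zero. Filling the vacated places in the support then activates the next set.

### 3.2 The support bisection method

Let

$$b=\Big\lceil\frac s{m+1}\Big\rceil,\qquad\tau=\frac{\epsilon}{5\kappa\sqrt b},\qquad\delta=\frac{\tau}{\sqrt{6\kappa}}.$$

Algorithm 1 keeps a point $x$ with fewer than $s$ nonzero entries. It may also keep a *witness* $(U,z)$, where $z$ nearly minimizes $H$ on $C_U$ and has more than $s$ nonzero entries.

> **Algorithm 1: Support bisection with excess $m$**
>
> Start with $x=0$ and no witness. Repeat the following round.
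>
> 1. Put $I=\operatorname{supp}x$ and $p=-\nabla H(x)$.
> 2. *Phase I (no witness).* Let $A$ index the $m+1$ largest positive entries of $p$ outside $I$, or all of them if there are fewer. If $\|p_A\|\le\tau$, return a point of $P_S(x+p/(2L))$. Otherwise put $A'=A$.
> 3. *Phase II (witness $(U,z)$).* Let $A=\{j\in U\setminus I:p_j>0\}$. If $\|p_A\|\le\tau$, return $z$ with all but its $s$ largest entries set to zero. Otherwise sort $A$ by decreasing $p_j$, and let $A'$ be the shortest initial segment with $\|p_{A'}\|^2\ge\|p_A\|^2/3$.
> 4. Put $V=I\cup A'$ and $z'=\mathrm{Solve}(V)$.
> 5. If $\|z'\|_0=s$, return $z'$. If $\|z'\|_0<s$, set $x=z'$ (an *advance*). If $\|z'\|_0>s$, set $(U,z)=(V,z')$ (a *cut*).

**Remark 2.** The witness confines the search to $U$. A point that is nearly optimal on $C_U$ must be close to $z$. If that point is feasible, then truncating $z$ changes it very little and leaves exactly $s$ positive entries. By Lemma 2.2, the gradient outside this support then no longer matters.

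## 4 Complexity analysis

We first establish the three parts of Property 1.1, and then prove the lower and upper bounds.

### 4.1 Smoothness and optimality conditions

**Lemma 4.1.** (i) Each $H_t$ is $\nu$-strongly convex and has a $(1+\nu)$-Lipschitz gradient. The vector $p=-\nabla H_t(x)$ satisfies

$$p_j=\nu y_j+v^t_j(y)\quad(j\le d),\qquad p_j=-1-x_j\quad(j>d).$$

(ii) $H_K(0)-\min_{x\ge0}H_K(x)\le2d$.

(iii) Let $v=v^t(y)$. There are numbers $1=\alpha_0\ge\alpha_1\ge\dots\ge\alpha_t\ge\alpha_{t+1}=0$, a number $\omega\in[0,3\nu]$ and a vector $\zeta\in[0,1]^d$ such that

$$v_j=\begin{cases}\operatorname{clip}(y_j-\zeta_j-3\alpha_i+\omega),&j\in B_i,\ 1\le i\le t,\\ \operatorname{clip}(y_j-\zeta_j+\omega),&\text{otherwise.}\end{cases}\tag{6}$$

Moreover, $\zeta_j=0$ whenever $v_j<1/2$, and $\gamma_k(v)=\Gamma_t(v)$ whenever $\alpha_k>\alpha_{k+1}$.

*Proof.* (i) $M_t$ is the conjugate of a closed $1$-strongly convex function. It is therefore convex, and its gradient $v^t$ is $1$-Lipschitz.

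(ii) Since $\Gamma_K\ge\gamma_0\ge0$, we have $H_K(0)\le2\nu d+3d/2$. Taking $v=0$ in the definition of $M_K$ gives $H_K(x)\ge-3\eta Kg$ for $x\ge0$.

(iii) Optimality gives $v=\operatorname{clip}(y-\xi)$ for some $\xi\in\partial\Gamma_t(v)$. The function $\Gamma_t$ is a maximum of affine functions indexed by pairs $(k,Z)$, with gradients $\mathbf 1_Z+3\sum_{i\le k}u_i$. So $\xi$ is a convex combination of the gradients of the active pairs. An active pair has $\gamma_k(v)=\Gamma_t(v)$, and its set $Z$ contains no $j$ with $v_j<1/2$.

Let $\zeta$ be the corresponding combination of the vectors $\mathbf 1_Z$, and let $\alpha_i$ be the total weight of the pairs with $k\ge i$. Then (6) holds with $\omega=3(g/d)\sum_{i\ge1}\alpha_i\le3\nu$. ∎

### 4.2 A query reveals at most four sets

**Lemma 4.2.** Let $t+4\le K$, and let $x\in\mathbb R^n$ have at most $s+g$ positive entries. Put $v=v^t(y)$ and $v'=v^{t+4}(y)$, and suppose that

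$$\langle u_i,v\rangle\le\eta g\quad(t<i\le t+4),\qquad\langle u_i,v'\rangle\le\eta g\quad(t+4<i\le K).\tag{7}$$

Then $\gamma_k(v')<\Gamma_{t+4}(v')$ for all $k>t+4$. Furthermore $v^K(y)=v'$, and $H_K=H_{t+4}$ in a neighborhood of $x$.

*Proof.* At least $d-s-g=(K-1)g$ indices $j\le d$ have $y_j\ge2$. At least $(K-1-t)g$ of them lie outside $B_1,\dots,B_t$, and for these (6) gives $v_j=1$.

The quantity $T_{a_k}(v)$ is nonincreasing in $k$, so (7) gives $\Gamma_{t+4}(v)\le\Gamma_t(v)+24\eta g$. By strong concavity,

$$\Phi_t(v)-\Phi_t(v')\ge\tfrac12\|v-v'\|^2,\qquad\Phi_{t+4}(v')-\Phi_{t+4}(v)\ge\tfrac12\|v-v'\|^2.$$

Adding these and using $\Gamma_{t+4}(v')\ge\Gamma_t(v')$, we obtain

$$\|v-v'\|^2\le24\eta g<g/16.$$

Thus fewer than $g$ entries change by more than $1/4$. So at least $(K-2-t)g=a_{t+4}$ entries of $v'$ are at least $3/4$.

For $t+4\le k<K$, it follows that $T_{a_{k+1}}(v')\le T_{a_k}(v')-g/4$. Together with (7), this gives

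$$\gamma_{k+1}(v')\le\gamma_k(v')-g/4+6\eta g<\gamma_k(v'),$$

which proves the first claim.

Since $v^{t+4}$ is continuous, these strict inequalities persist near $y$. There $\Phi_K$ and $\Phi_{t+4}$ agree at the maximizer of $\Phi_{t+4}$, while $\Phi_K\le\Phi_{t+4}$ everywhere. The two functions therefore have the same maximizer and the same maximum. ∎

### 4.3 Nearly critical points need the last set

**Lemma 4.3.** Take $H=H_K$. If $x\in S$ and $r(x)\le\nu\sqrt g$, then $v=v^K(y)$ satisfies $\gamma_K(v)=\Gamma_K(v)$.

*Proof.* Write $p=-\nabla H_K(x)=w+e$, with $w\in N_S(x)$ and $\|e\|\le\nu\sqrt g$. The set $E=\{j:|e_j|\ge\nu\}$ has at most $g$ elements. By the Cauchy–Schwarz inequality,

$$\sum_{j\in B}|e_j|\le\nu|B|\qquad\text{whenever }|B|\ge g.\tag{8}$$

Take $\alpha,\omega,\zeta$ from Lemma 4.1(iii) with $t=K$. By (6),

$$v_j>0\ \Longrightarrow\ y_j\ge v_j-3\nu.\tag{9}$$

Let $k\in\{0,\dots,K\}$ be the largest index with $3\alpha_k-\omega\ge2+3\nu$. The index $0$ qualifies, so $k$ exists. We have $\alpha_k>\alpha_{k+1}$, and hence $\gamma_k(v)=\Gamma_K(v)$. It remains to prove that $k=K$.

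We first record the sign of $p$ on three disjoint sets.

- On $B_1\cup\dots\cup B_k$, equation (6) and $y_j\le2$ give $v_j\le-3\nu$. So $p_j\le-\nu$.
- For $j>d$, we have $p_j\le-1$.
- On $W=\{j\le d:v_j>1/2\}$, (9) gives $y_j>0$. So $p_j>1/2$.

Outside $E$, the entry $w_j$ is therefore negative on the first two sets and positive on $W$.

Suppose that $k<K$. We claim that

$$|W|\le a_{k+1},\qquad\#\{j\le d:w_j>0\}\le2\nu d.\tag{10}$$

If $w\le0$, then $W\subseteq E$ and both bounds hold. Otherwise $\|w\|_0\le n-s$ by Lemma 2.2. Counting nonzero entries of $w$ gives

$$|W|+kg+(n-d)\le n-s+g,$$

that is, $|W|\le(K+1-k)g=a_{k+1}$. Also, at least $n-d-g$ nonzero entries of $w$ have $j>d$. This leaves at most $(K+1)g\le2\nu d$ nonzero entries with $j\le d$, which proves (10).

The first bound in (10) gives $T_{a_k}(v)=T_{a_{k+1}}(v)$. Since $\gamma_{k+1}(v)\le\gamma_k(v)$, we conclude that

$$\langle u_{k+1},v\rangle\le-\eta g=-10\nu g.\tag{11}$$

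We now bound the same inner product from below. Let $j\in B_{k+1}$.

- If $x_j>0$, then $w_j=0$. So $v_j=e_j-\nu y_j\ge-|e_j|-2\nu$.
- If $x_j=0$, then $y_j=2$. Either $v_j\ge1/2$, or $\zeta_j=0$ and $v_j=\operatorname{clip}(2-3\alpha_{k+1}+\omega)\ge-3\nu$, by the maximality of $k$.

By (8), $\sum_{j\in B_{k+1}}v_j\ge-4\nu g$.

Next, consider $j\le d$ with $w_j\le0$ and $v_j>0$. By (9),

$$v_j=w_j+e_j-\nu y_j\le|e_j|+\nu.$$

By (10), at most $2\nu d$ indices $j\le d$ have $w_j>0$, and each of them has $v_j\le1$. With (8), this gives $\sum_{j\le d}v_j\le4\nu d$.

Hence $\langle u_{k+1},v\rangle\ge-8\nu g$, which contradicts (11). So $k=K$. ∎

**Remark 3.** The proof also applies to the minimizer of $H_K$ over the whole orthant, with $w=p\le0$ and $e=0$. It shows that $p_j<0$ on all hidden sets and for $j>d$. This minimizer therefore has at most $d-Kg=s$ nonzero entries. So the global solution of each hard instance also solves a well-conditioned convex program, and the difficulty comes from the restriction on the queries.

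### 4.4 The lower bound

We use Hoeffding's inequality for sampling without replacement [20, Theorems 2 and 4]. The mean of $g$ draws from a finite population in $[-1,1]$ exceeds the population mean by $a>0$ or more with probability at most $e^{-ga^2/2}$.

**Theorem 4.4.** There is an absolute constant $c>0$ with the following property. Let $\kappa\ge4001$, $n\ge2s$, $m\ge0$ and

$$Q+1\le c\min\Big\{R,\ \frac{s}{m+\log R}\Big\}.\tag{12}$$

For every randomized method of excess $m$ that makes at most $Q$ queries, there is a piecewise quadratic $H$ satisfying Assumption 1 on which the output fails to be $\epsilon$-critical with probability at least $1/2$.

*Proof.* **Parameters.** Put $K=4Q+5$ and $g=\lfloor\nu s/K\rfloor$. Since $K\le5(Q+1)$, condition (12) with $c$ small enough gives

$$K\le\frac{\nu^3R}{16},\qquad g\ge\frac{\nu s}{2K},\qquad g\ge m+24\eta^{-2}\log R.\tag{13}$$

**Scaling.** Define

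$$H(x)=\frac{L\chi^2}{1+\nu}H_K(x/\chi),\qquad\chi=\frac{(1+\nu)\epsilon}{L\nu\sqrt g}.$$

By Lemma 4.1, $H$ has an $L$-Lipschitz gradient and is $(L/4001)$-strongly convex. It is piecewise quadratic, because $M_K$ is the conjugate of a convex piecewise linear-quadratic function. By (13), $d\le2s\le4Kg/\nu$. The initial gap of $H$ is therefore at most

$$\frac{2(1+\nu)d\,\epsilon^2}{L\nu^2g}\le\frac{16K\epsilon^2}{\nu^3L}\le\Delta.$$

Since $S$ is a cone, $x$ is $\epsilon$-critical for $H$ exactly when $x/\chi$ is $\nu\sqrt g$-critical for $H_K$. Scaling preserves signs, so we may work with $H_K$.

**A simulated run.** Choose $B_1,\dots,B_K$ uniformly at random, and fix the seed of the method. We may assume that it makes exactly $Q$ queries. Answer the $l$-th query using $H_{4l}$. Let $x^1,\dots,x^Q$ be the resulting queries and $x^{Q+1}$ the output. Then $x^l$ depends only on $B_1,\dots,B_{4l-4}$, and it has at most $s+g$ positive entries.

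Consider the conditions (7) at $x^l$ with $t=4l-4$, for $l=1,\dots,Q+1$. There are at most $K^2$ of them. Each has the form $\langle u_i,v\rangle\le\eta g$, where $v\in[-1,1]^d$ is determined by $B_1,\dots,B_{i-1}$.

Given these sets, $B_i$ is a uniform sample of size $g$ from the remaining indices. The mean of $v$ over the remaining indices differs from its mean over $[d]$ by at most $2Kg/d\le\eta/2$. Hoeffding's inequality with $a=\eta/2$ bounds the probability that the condition fails by $e^{-\eta^2g/8}$. By (13), all the conditions hold with probability at least $1-R^2R^{-3}\ge1/2$.

**Conclusion.** On this event, Lemma 4.2 shows that every simulated answer is also the answer of $H_K$. By induction, the simulated run is the true run on $H_K$.

Since $4Q+4<K$, the same lemma gives $\gamma_K(v)<\Gamma_K(v)$ for the vector $v=v^K(y)$ at the output. By Lemma 4.3, the output is not $\nu\sqrt g$-critical. Averaging over the seed, some fixed choice of $B_1,\dots,B_K$ makes the method fail with probability at least $1/2$. ∎

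**Remark 4.** Lemma 4.2 identifies the two functions on a neighborhood of each query. Theorem 4.4 therefore also holds for an oracle that returns the germ of $H$ at the query, including every derivative that exists there.

### 4.5 The upper bound

**Theorem 4.5.** Under Assumption 1, Algorithm 1 has excess $m$ and returns an $\epsilon$-critical point after

$$O\big(\kappa^{3/2}(b+\log2\kappa)\,\Lambda^2\big)$$

gradient queries, where $b=\lceil s/(m+1)\rceil$, $\Lambda=\log(2\kappa bR)$, and the implied constant is absolute.

*Proof.* By induction, at the start of each round $|I|\le s-1$ and $\|p_I\|\le\delta$. Any witness satisfies

$$I\subseteq U,\qquad|U|\le s+m,\qquad z\in C_U,\qquad\rho_U(z)\le\delta,\qquad\|z\|_0>s.$$

In particular $|V|\le s+m$ in both phases, so the excess is at most $m$. By Lemma 2.4, each round costs $O(\sqrt\kappa\,\Lambda)$ queries. A point returned in step 5 has $r(z')\le\delta\le\epsilon$, by Lemma 2.2.

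Write $q=\|p_A\|$. At an advance, $q>\tau$ and $\|p_{A'}\|^2\ge q^2/3$. Since $\delta^2/(2\mu)=\tau^2/(12L)$, inequalities (3) and (4) give

$$H(z')\le H(x)-\frac{q^2}{6L}+\frac{\delta^2}{2\mu}\le H(x)-\frac{q^2}{12L}.\tag{14}$$

**Phase I.** Let $x^*$ minimize $H$ on $S$, and put $G=H(x)-H(x^*)\le\Delta$. The set $V^*=I\cup\operatorname{supp}x^*$ has at most $s\le b(m+1)$ indices outside $I$. By the choice of $A$, we get $\rho_{V^*}(x)^2\le\delta^2+bq^2$. Since $h(V^*)\le H(x^*)$, inequality (3) gives

$$G\le\frac{b\max(q,\tau)^2}{\mu}.$$

If the method returns in step 2, Lemma 2.3 bounds the squared residual of its output by $18LG\le18\kappa b\tau^2\le\epsilon^2$.

By (14), each advance multiplies $G$ by at most $1-1/(12\kappa b)$, and an advance can occur only while $G\ge\tau^2/(12L)$. The first cut ends the phase. So Phase I has $O(\kappa b\Lambda)$ rounds.

**Phase II.** Put $D=H(x)-h(U)$. This quantity is at most $\Delta$. It never increases, because $H(x)$ decreases and $U$ shrinks. While $q>\tau$, inequalities (3) and (4) give

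$$\frac{q^2}{2L}\le D\le\frac{q^2}{\mu}.\tag{15}$$

By (14) and (15), an advance multiplies $D$ by at most $1-1/(12\kappa)$.

At a cut, $|V|>s$ and $|I|\le s-1$, so $|A'|\ge2$. Hence every $j\in A$ has $p_j^2<q^2/3$. The minimality of $A'$ then gives $\|p_{A'}\|^2<2q^2/3$. A cut leaves $x$ unchanged and replaces $A$ by $A'$, so it multiplies $q^2$ by less than $2/3$.

Let $j_0=\lceil\log_{3/2}(4\kappa)\rceil$. After $j_0$ consecutive cuts, either $q\le\tau$, or (15) shows that $D$ has been multiplied by at most $2\kappa(2/3)^{j_0}\le1/2$. Thus any $j_0$ consecutive rounds either lead to termination or multiply $D$ by at most $1-1/(12\kappa)$. Since $D\ge\tau^2/(2L)$ while $q>\tau$, Phase II has $O(\kappa\Lambda\log2\kappa)$ rounds.

Finally, suppose that the method returns the truncation $\hat z$ of $z$ in step 3. Then $\rho_U(x)\le2\tau$, so (3) gives $\|x-z\|\le3\tau/\mu$. The point $\hat z$ is a projection of $z$ onto $S$, and $x\in S$, so $\|\hat z-z\|\le\|x-z\|$. It has exactly $s$ nonzero entries, all in the support of $z$. By Lemma 2.2,

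$$r(\hat z)\le\rho_U(z)+L\|\hat z-z\|\le\delta+3\kappa\tau\le\epsilon.$$

Multiplying the number of rounds by the cost of a round completes the proof. ∎

**Corollary 4.6.** Fix $\kappa\ge4001$ and let $n\ge2s$. There is a constant $C_\kappa$ such that, for all $m\ge0$,

$$c\min\Big\{R,\frac{s}{m+\log R}\Big\}\ \le\ Q_m+1\ \le\ C_\kappa\min\Big\{R,\Big\lceil\frac s{m+1}\Big\rceil\log^2R\Big\}.$$

In particular, if $s\ge R\log R$, then $Q_0+1=\Theta(R)$ while $Q_s=O(\log^2R)$.

*Proof.* The lower bound is Theorem 4.4. If $b\le R$, then $\Lambda=O_\kappa(\log R)$, and the upper bound follows from Theorem 4.5 and Lemma 2.3. If $b>R$, Lemma 2.3 alone suffices. ∎

Since also $Q_m+1\ge1$, the corollary determines $Q_m+1$ up to a factor $O_\kappa(\log^3R)$ for every $m$.

## 5 Applications

### 5.1 ABPL$^+$ and the baseline algorithms

Consider $N\ge1$ blocks, each with a nonnegativity constraint and an $\ell_0$ constraint. Let the first block have sparsity $s\ge R\log R$ and dimension $n\ge2s$. We allow ABPL$^+$ any feasible starting point, any extrapolation parameters $\beta_k\ge0$, any step sizes and any block order. These choices may be random, and may depend on the problem constants and on all values and gradients seen so far.

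**Corollary 5.1.** For every such version of ABPL$^+$, there is an $L$-smooth, $(L/4001)$-strongly convex objective with initial gap at most $\Delta$ in the sense of Assumption 1, and with the following property. With probability at least $1/2$, no iterate of the first $\lfloor(cR-1)/4\rfloor$ iterations is $\epsilon$-critical.

*Proof.* Use the objective $H(x_1)+\frac L2\sum_{i\ge2}\|x_i\|^2$, with $H$ from Theorem 4.4. The problem is separable, so the first block of an $\epsilon$-critical point is $\epsilon$-critical.

In one iteration, ABPL$^+$ evaluates $H$ or its gradient at no more than four points. These are the first blocks of the current iterate, the extrapolated point and the two proximal candidates. Three of them are feasible, and the extrapolated one has at most $s$ positive entries by (2).

The run is therefore a method of excess zero. The residual $r$ can be computed from one gradient, so we may let it return the iterate whose first block has the smallest residual. Theorem 4.4 with $m=0$ applies. ∎

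The same argument gives $\Omega(R)$ queries for PALM, iPALM, BPL, IBPG, APGnc$^+$ and the method of [7]. By Remark 1, it also shows that the linear KŁ phase of these methods cannot be guaranteed to start early with uniform constants. The argument does not cover the monotone APG method of [21]. Its search point combines two feasible points with positive weights, and so can have up to $2s$ positive entries.

### 5.2 Sparse nonnegative least squares

**Corollary 5.2.** If $H$ is quadratic and satisfies Assumption 1, an $\epsilon$-critical point can be found with $O(\kappa^{3/2}\log(2\kappa)\log^2(2\kappa R))$ gradient queries, all at points of $S$.

*Proof.* Run Algorithm 1 with $m=s$. Each query $y$ has at most $2s$ nonzero entries, so $y=y^1+y^2-y^3-y^4$ for some $y^1,\dots,y^4\in S$. The gradient is affine, and hence

$$\nabla H(y)=\nabla H(y^1)+\nabla H(y^2)-\nabla H(y^3)-\nabla H(y^4)+\nabla H(0).$$

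Now apply Theorem 4.5 with $b=1$. ∎

This covers sparse nonnegative least squares with full column rank, with no dependence on $n$ or $s$. It also shows that the hard functions in Theorem 4.4 cannot be quadratic. In particular, our lower bound concerns the general framework of [1], and we do not claim it for the specific factorization objectives tested there.

## 6 Conclusion

For strongly convex objectives with a fixed condition number $\kappa\ge4001$ and $n\ge2s$, the query complexity of finding a critical point of (1) is $\min\{R,\lceil s/(m+1)\rceil\}$ up to powers of $\log R$. Extrapolation has excess zero. For large $s$, it therefore cannot improve the worst-case order of the unaccelerated method, whether or not its infeasible points are used. Queries with twice as many positive entries give an exponential improvement.

Three questions remain. We have not determined the smallest condition number for which the lower bound holds, and we have not removed the logarithmic gap. We also do not know whether the polylogarithmic upper bound extends to several coupled blocks, each with its own sparsity constraint.
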